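# A Short Proof of Balder's Existence Result for Optimal Economic Growth Problems

Claude

*Autonomous unpublished manuscript*

A short, direct proof is given of Balder's existence theorem [*J. Math. Anal. Appl.* **95** (1983), 195–213] for Lagrange problems on $[0,\infty)$. The data are measurable, the state constraints are closed, and the cost-velocity sets are convex with property (K). On one nonempty sublevel set of the cost, the initial states are bounded, the velocities are locally uniformly integrable, and the negative parts of the running costs are strongly uniformly integrable. Apart from measurable projection and selection, the proof uses only elementary real analysis. The continuity assumptions on dynamics and cost in the original statement are not needed.

## 1. INTRODUCTION

The main step in an existence proof for optimal controls is a passage to the limit in an inclusion

$$w_k(t)\in Q(t,x_k(t)).$$

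Here the trajectories $x_k$ converge pointwise, but the pairs $w_k$ of running cost and velocity may oscillate and concentrate. This step is usually taken in one of two ways.

The first is to form convex combinations of the $w_k$ that converge almost everywhere. Such combinations mix points from different sets $Q(t,x_k(t))$. One therefore assumes Cesari's property (Q) [2], or conditions under which $x_k$ can be replaced by its limit with an error that is small in measure [3–5].

The second is to apply a lower semicontinuity theorem for integral functionals [6, 7], or the theory of Young measures [8]. Then Kuratowski's weaker property (K) suffices, but much more machinery is involved. Balder's theorem [1, Theorem 3.6] was obtained in this way. Its proof constructs a modified Lagrangian, shows that its lower semicontinuous hull is a normal integrand, and applies the semicontinuity theorem. Besov's later version for improper integrals [9] builds on the lower closure theorem of [1].

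This paper shows that the first way works under property (K), with no auxiliary construction. If $x_0$ is the limit trajectory, property (K) and Markov's inequality force

$$\operatorname{dist}\big(w_k(t),Q(t,x_0(t))\big)\to0$$

in measure, and hence almost everywhere along a subsequence. The distance to a convex set is a convex function, so this convergence survives averaging. Fatou's lemma and a measurable selection then finish the proof. No weak compactness theorem, semicontinuity theorem or Young measure is used. A comparison with the closest earlier arguments follows Theorem 3.3.

## 2. BASIC RESULTS

We write $\mathscr L$ for the Lebesgue $\sigma$-algebra on $[0,\infty)$ and $\mathscr B^n$ for the Borel $\sigma$-algebra on $\mathbb R^n$. Integrals without limits extend over $[0,\infty)$, and $s^\pm\equiv\max(\pm s,0)$.

Consider measurable functions $w_k:[0,\infty)\to\mathbb R^n$ such that

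$$C_j\equiv\sup_k\int_{j-1}^j|w_k|<\infty\qquad\text{for every }j\in\mathbb N.\tag{2.1}$$

Let $K_k$ be the set of finite convex combinations, with constant coefficients, of $w_k,w_{k+1},\dots$. If $W_k\in K_k$ for all $k$, we call $\{W_k\}$ a sequence of *tail averages* of $\{w_k\}$. A subsequence of $\{W_k\}$ is again a sequence of tail averages.

Let $\mu$ be the measure with density $2^{-j}(1+C_j)^{-1}$ on $[j-1,j)$. It has the same null sets as Lebesgue measure, and its mass is at most $1$. For all $W\in K_1$ and $N>0$,

$$\int|W|\,d\mu\le1,\qquad\text{hence}\qquad\mu\{|W|>N\}\le1/N.\tag{2.2}$$

The first lemma is the key to the proof. The distance to the empty set is taken to be $+\infty$.

**LEMMA 2.1.** *Assume (2.1). Let $F(t)\subset\mathbb R^n$, $t\ge0$, be sets for which the functions $d_k(t)\equiv\operatorname{dist}(w_k(t),F(t))$ are measurable. Suppose that, for almost every $t$, all cluster points of $\{w_k(t)\}$ in $\mathbb R^n$ lie in $F(t)$. Then a subsequence of $\{d_k\}$ tends to zero almost everywhere.*

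*Proof.* Fix $\varepsilon,N>0$ and put $E_k\equiv\{d_k>\varepsilon,\ |w_k|\le N\}$. If $t$ lies in infinitely many $E_k$, the corresponding points $w_k(t)$ have a cluster point at distance at least $\varepsilon$ from $F(t)$. Hence almost every $t$ lies in only finitely many $E_k$, and $\mu(E_k)\to0$ by dominated convergence. By (2.2),

$$\limsup_{k\to\infty}\mu\{d_k>\varepsilon\}\le1/N.$$

As $N$ is arbitrary, $d_k\to0$ in $\mu$-measure. A subsequence therefore tends to zero almost everywhere. ∎

The second lemma is well known; it is a weak form of Komlós' theorem [10]. We include a proof, adapted from Delbaen and Schachermayer [11, Lemma A1.1].

**LEMMA 2.2.** *Assume (2.1). Then some sequence of tail averages of $\{w_k\}$ converges almost everywhere to a measurable function $w:[0,\infty)\to\mathbb R^n$.*

*Proof.* The function $\varphi(z)\equiv(1+|z|^2)^{1/2}$ is strictly convex. Thus the continuous function

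$$\Delta(y,z)\equiv\tfrac12\varphi(y)+\tfrac12\varphi(z)-\varphi\big(\tfrac12(y+z)\big)$$

is nonnegative and vanishes only for $y=z$. By (2.2), the numbers $a_k\equiv\inf_{W\in K_k}\int\varphi(W)\,d\mu$ increase to a limit $a\le2$. Choose $W_k\in K_k$ with $\int\varphi(W_k)\,d\mu\le a+1/k$. For $l\ge k$ we have $\frac12(W_k+W_l)\in K_k$, so

$$\int\Delta(W_k,W_l)\,d\mu\le a+1/k-a_k\equiv\eta_k,\qquad\eta_k\to0.$$

Given $\varepsilon,N>0$, compactness provides $\delta>0$ such that $\Delta(y,z)\ge\delta$ whenever $|y|,|z|\le N$ and $|y-z|\ge\varepsilon$. By (2.2),

$$\mu\{|W_k-W_l|\ge\varepsilon\}\le2/N+\eta_k/\delta\qquad(l\ge k).$$

So $\{W_k\}$ is Cauchy in $\mu$-measure, and a subsequence converges almost everywhere. ∎

Recall that a family $G$ is *uniformly integrable over* $[0,T]$ if $\sup_{g\in G}\int_{[0,T]\cap\{|g|\ge N\}}|g|\to0$ as $N\to\infty$. The following variant for the half-line is taken from [1].

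**DEFINITION 2.3.** A family $G\subset L_1([0,\infty))$ is called *strongly uniformly integrable* if each $\varepsilon>0$ admits an integrable $h\ge0$ with $\int_{\{|g|\ge h\}}|g|\le\varepsilon$ for all $g\in G$.

Such a family is bounded in $L_1$, since $\int|g|\le\int h+\varepsilon$. We need the corresponding form of Fatou's lemma.

**LEMMA 2.4.** *Let $g_k\in L_1([0,\infty))$, with $\int g_k\to\gamma\in\mathbb R$ and $\{g_k^-\}$ strongly uniformly integrable. If tail averages $G_k$ of $\{g_k\}$ converge almost everywhere to $g$, then $g$ is integrable and $\int g\le\gamma$.*

*Proof.* Given $\varepsilon>0$, take $h$ as in Definition 2.3 for the family $\{g_k^-\}$. Then $\int(g_k+h)^-=\int(g_k^--h)^+\le\varepsilon$. By convexity also $\int(G_k+h)^-\le\varepsilon$. Since $\int G_k\to\gamma$, Fatou's lemma gives

$$\int(g+h)^-\le\varepsilon,\qquad\int(g+h)^+\le\liminf_{k\to\infty}\int(G_k+h)^+\le\gamma+\int h+\varepsilon.$$

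Hence $g$ is integrable and $\int g\le\gamma+\varepsilon$. ∎

Finally, we quote the measurable projection and selection theorem [12, Theorems III.22 and III.23]. It serves only to settle questions of measurability.

**THEOREM 2.5.** *If $S\in\mathscr L\times\mathscr B^p$, then its projection $P$ onto $[0,\infty)$ belongs to $\mathscr L$. Moreover, there is a measurable $s:P\to\mathbb R^p$ with $(t,s(t))\in S$ for all $t\in P$.*

## 3. MAIN EXISTENCE RESULT

The setting is that of [1]. State constraints $A(t)\subset\mathbb R^m$ and control constraints $U(t,x)\subset\mathbb R^r$ are given, with measurable graphs

$$\mathscr A\equiv\{(t,x):x\in A(t)\}\in\mathscr L\times\mathscr B^m,$$

$$M\equiv\{(t,x,u):x\in A(t),\ u\in U(t,x)\}\in\mathscr L\times\mathscr B^{m+r}.$$

The dynamics $f:M\to\mathbb R^m$ and the running cost $f_0:M\to(-\infty,+\infty]$ are $\mathscr L\times\mathscr B^{m+r}$-measurable. These assumptions hold throughout the section.

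Let $\Omega$ be the set of pairs $(x,u)$ on $[0,\infty)$, with $x$ locally absolutely continuous and $u$ measurable, such that

$$(t,x(t),u(t))\in M\quad\text{and}\quad\dot x(t)=f(t,x(t),u(t))\qquad\text{almost everywhere.}$$

The functional to be minimized over $\Omega$ is

$$I(x,u)\equiv\int f_0^+(t,x(t),u(t))\,dt-\int f_0^-(t,x(t),u(t))\,dt,$$

read as $+\infty$ whenever the first integral is infinite. For $(t,x)\in\mathscr A$ the cost-velocity set is

$$Q(t,x)\equiv\{(z^0,z)\in\mathbb R^{1+m}:z^0\ge f_0(t,x,u),\ z=f(t,x,u)\text{ for some }u\in U(t,x)\}.$$

Outside $\mathscr A$ we put $Q(t,x)\equiv\emptyset$.

**DEFINITION 3.1.** *Property* (K) holds for $Q$ at $(t,x)\in\mathscr A$ when

$$Q(t,x)=\bigcap_{\delta>0}\operatorname{cl}\bigcup\{Q(t,x'):x'\in A(t),\ |x'-x|\le\delta\}.$$

In that case $Q(t,x)$ is closed. It also contains every cluster point of a sequence $z_k\in Q(t,x_k)$ with $x_k\to x$.

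We first prove a lower closure result.

**THEOREM 3.2.** *Let $(x_k,u_k)\in\Omega$, and let $x_k(t)\to x_0(t)\in\mathbb R^m$ for every $t\ge0$. Put $c_k\equiv f_0(\cdot,x_k(\cdot),u_k(\cdot))$, and assume that*

$$\{\dot x_k\}\text{ is uniformly integrable over every }[0,T],\tag{3.1}$$

$$\{c_k^-\}\text{ is strongly uniformly integrable},\tag{3.2}$$

$$\beta\equiv\liminf_{k\to\infty}I(x_k,u_k)<+\infty.\tag{3.3}$$

*Assume also that, for almost every $t$, the point $(t,x_0(t))$ lies in $\mathscr A$, $Q$ has property* (K) *there, and $Q(t,x_0(t))$ is convex. Then there is a control $u^*$ with $(x_0,u^*)\in\Omega$ and $I(x_0,u^*)\le\beta$.*

*Proof.* By (3.2) the integrals $\int c_k^-$ are bounded, so $\beta$ is finite. Pass to a subsequence along which the numbers $\int c_k=I(x_k,u_k)$ are finite and tend to $\beta$. Then $\int|c_k|=\int c_k+2\int c_k^-$ is bounded. In view of (3.1), the functions

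$$w_k\equiv(c_k,\dot x_k),$$

set equal to zero on the null sets where they are undefined or infinite, satisfy (2.1).

*Step 1: the distances tend to zero.* Put $F(t)\equiv Q(t,x_0(t))$ and $d_k(t)\equiv\operatorname{dist}(w_k(t),F(t))$. Since $x_0$ is measurable, the set

$$\Gamma\equiv\{(t,z^0,z,u):(t,x_0(t),u)\in M,\ z^0\ge f_0(t,x_0(t),u),\ z=f(t,x_0(t),u)\}$$

belongs to $\mathscr L\times\mathscr B^{1+m+r}$. For $\rho>0$, the set $\{d_k<\rho\}$ is the projection onto $[0,\infty)$ of $\Gamma\cap\{|(z^0,z)-w_k(t)|<\rho\}$. So $d_k$ is measurable, by Theorem 2.5.

For almost every $t$ we have $w_k(t)\in Q(t,x_k(t))$ for all $k$. By property (K), all cluster points of $\{w_k(t)\}$ then lie in $F(t)$. Lemma 2.1 lets us pass to a further subsequence along which $d_k\to0$ almost everywhere. In particular, $F(t)$ is nonempty for almost every $t$.

*Step 2: averaging.* By Lemma 2.2, tail averages $W_k$ of this subsequence converge almost everywhere to some $w=(c,v)$, with $c$ scalar and $v$ valued in $\mathbb R^m$. For almost every $t$ the set $F(t)$ is convex, so

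$$\operatorname{dist}(W_k(t),F(t))\le\sup_{j\ge k}d_j(t)\to0.$$

As $F(t)$ is also closed,

$$(c(t),v(t))\in F(t)\qquad\text{almost everywhere.}\tag{3.4}$$

*Step 3: integration.* Lemma 2.4, applied to $g_k=c_k$, shows that $c$ is integrable and $\int c\le\beta$.

Next fix $T>0$ and a unit vector $e\in\mathbb R^m$, and take $g_k=1_{[0,T]}\,e\cdot\dot x_k$. Then $\int g_k\to e\cdot(x_0(T)-x_0(0))$. By (3.1), Definition 2.3 is met for $\{g_k^-\}$ with $h$ a large multiple of $1_{[0,T]}$. By Lemma 2.4, $e\cdot v$ is integrable over $[0,T]$ and

$$\int_0^Te\cdot v\le e\cdot(x_0(T)-x_0(0)).$$

Replacing $e$ by $-e$ gives equality. Thus $x_0(T)=x_0(0)+\int_0^Tv$ for all $T$. So $x_0$ is locally absolutely continuous, with $\dot x_0=v$ almost everywhere.

*Step 4: selection.* By (3.4), the measurable set $\{(t,u):(t,c(t),v(t),u)\in\Gamma\}$ projects onto almost all of $[0,\infty)$. Theorem 2.5 gives a measurable $u^*$ such that, almost everywhere,

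$$(t,x_0(t),u^*(t))\in M,\qquad f(t,x_0(t),u^*(t))=\dot x_0(t),\qquad f_0(t,x_0(t),u^*(t))\le c(t).$$

Hence $(x_0,u^*)\in\Omega$ and $I(x_0,u^*)\le\int c\le\beta$. ∎

For $\alpha\in\mathbb R$ write $\Omega_\alpha\equiv\{(x,u)\in\Omega:I(x,u)\le\alpha\}$. The main result now follows.

**THEOREM 3.3.** *Let $A(t)$ be closed for every $t\ge0$. At every $(t,x)\in\mathscr A$, let $Q$ have property* (K) *and let $Q(t,x)$ be convex. Assume that, for some $\alpha\in\mathbb R$, the set $\Omega_\alpha$ is nonempty and*

$$\{x(0):(x,u)\in\Omega_\alpha\}\text{ is bounded},\tag{3.5}$$

$$\{f(\cdot,x(\cdot),u(\cdot)):(x,u)\in\Omega_\alpha\}\text{ is uniformly integrable over every }[0,T],\tag{3.6}$$

$$\{f_0^-(\cdot,x(\cdot),u(\cdot)):(x,u)\in\Omega_\alpha\}\text{ is strongly uniformly integrable}.\tag{3.7}$$

*Then $I$ attains its infimum over $\Omega$.*

*Proof.* Choose $(x_k,u_k)\in\Omega_\alpha$ with $I(x_k,u_k)\to\inf_{\Omega_\alpha}I=\inf_\Omega I$. By (3.5) and (3.6), the $x_k$ are uniformly bounded and equicontinuous on every $[0,T]$. By the Arzelà–Ascoli theorem, a subsequence converges at every $t\ge0$ to a function $x_0$. Since $A(t)$ is closed, $x_0(t)\in A(t)$ almost everywhere. Theorem 3.2 now gives $(x_0,u^*)\in\Omega$ with $I(x_0,u^*)\le\inf_\Omega I$. ∎

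*Remark 3.4.* Theorem 3.6 of [1] is Theorem 3.3 with three further assumptions for each $t$: the section $M(t)$ of $M$ at $t$ is closed, $f(t,\cdot,\cdot)$ is continuous on $M(t)$, and $f_0(t,\cdot,\cdot)$ is lower semicontinuous on $M(t)$. That theorem is therefore proved in full. The extra assumptions serve in [1] to produce a normal integrand, which is not needed here.

We now compare the proof with earlier work.

The scheme of making an error small in measure and then averaging goes back to Berkovitz [3], Cesari and Suryanarayana [4], and Eisen [5]. There the error is obtained by changing the state while keeping the control fixed. Under the present hypotheses this is impossible, since $u_k(t)$ need not belong to $U(t,x_0(t))$. Lemma 2.1 works with the distance to the whole set $Q(t,x_0(t))$ instead.

Cesari [2, Chapter 10] also treats property (K) by averaging. He uses weak compactness and Mazur's theorem, adjoins a superlinear function of the velocity as an extra coordinate, and proves property (Q) for the enlarged sets. Lemma 2.1 makes that construction unnecessary. For continuous convex integrands, an elementary proof of semicontinuity by partitions and Jensen's inequality is given in [13].

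It is also known that suitable weak or Komlós limits lie in the closed convex hull of the pointwise cluster points; see Artstein [14], Page [15], and Balder and Hess [16]. No novelty is claimed for that fact, or for Lemmas 2.2 and 2.4. What is offered here is the use of Lemma 2.1, which reduces the inclusion (3.4) to a few lines and needs only the bound (2.1). We do not know of an earlier proof of Balder's theorem along these lines.

The following example shows that the subsequence of Step 1 must be chosen before the averages of Step 2.

**EXAMPLE 3.5.** List the half-open dyadic subintervals $D_k$ of $[0,1)$ by decreasing length, and put $w_k\equiv1_{D_k}/|D_k|$. Then (2.1) holds. For each $t$ the only cluster point of $\{w_k(t)\}$ in $\mathbb R$ is $0$, so Lemma 2.1 applies with $F(t)=\{0\}$. However, the mean of the $w_k$ over all intervals of one length is $1_{[0,1)}$. Thus the full sequence has tail averages whose limit lies outside $F(t)$ for every $t\in[0,1)$.

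## 4. CONCLUSION

In finite dimensions, for sequences that are locally bounded in $L_1$, property (K) already makes the distance to the limiting set tend to zero almost everywhere along a subsequence. When that set is convex, lower closure reduces to averaging and Fatou's lemma. The unbounded time domain causes no further difficulty: it is handled by the weight in $\mu$ and by the function $h$ in Definition 2.3.

## APPENDIX

Two auxiliary theorems of [1] are stated for weak convergence of locally absolutely continuous functions. Neither was used above, and both follow from Theorem 3.2.

Weak convergence of $x_k$ to $x_0$ means that $x_k(0)\to x_0(0)$ and that $\dot x_k\to\dot x_0$ weakly in $L_1([0,T])$ for every $T$. This gives pointwise convergence. It also gives (3.1), because a weakly convergent sequence in $L_1([0,T])$ is uniformly integrable (Dunford–Pettis). When the sets $A(t)$ are closed, $x_0(t)\in A(t)$ almost everywhere. Hence Theorem 3.2 contains the lower closure result [1, Theorem 3.2].

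Now let $L:[0,\infty)\times\mathbb R^{2m}\to(-\infty,+\infty]$ be $\mathscr L\times\mathscr B^{2m}$-measurable, with $L(t,\cdot,\cdot)$ lower semicontinuous and $L(t,x_0(t),\cdot)$ convex for each $t$. Take $A(t)=U(t,x)=\mathbb R^m$, $f(t,x,u)=u$ and $f_0=L$. Then $Q(t,x)=\{(z^0,z):z^0\ge L(t,x,z)\}$ has property (K) and is convex along $x_0$. If $x_k\to x_0$ weakly and (3.2) holds, Theorem 3.2 yields

$$\int L(t,x_0(t),\dot x_0(t))\,dt\le\liminf_{k\to\infty}\int L(t,x_k(t),\dot x_k(t))\,dt,$$

the case of an infinite right side being trivial. This is the semicontinuity result [1, Theorem 2.6].
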